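# A note on the price of uniformity in bandwidth for the kernel distribution function estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected supremum error of the kernel distribution function estimator, taken simultaneously over all bandwidths up to $H$, is compared with its expected error at $H$ alone. The largest ratio, over all $H$ and all continuous distributions, is called the price of uniformity. It is $O(n^{1/4})$ for every kernel that is a probability law. If the kernel has a finite nonzero second moment, the price is bounded exactly when the kernel has a nonzero mean or a nonsingular convolution power. For centred kernels of this kind, its exact order is a mixing time of the random walk generated by the kernel. In two or more dimensions, with one bandwidth per coordinate and a product kernel built from a centred density with finite moments of all orders, the price is of exact order $\log n$.

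*Keywords:* Distribution function; Kernel estimator; Mixing time; Spread-out distribution; Uniform in bandwidth rates

## 1. Introduction

Uniform in bandwidth (UiB) theorems control a kernel estimator over a whole range of bandwidths at once. Since Einmahl and Mason (2005) they have been a standard route to results for data-driven bandwidths. For the kernel distribution function estimator they were obtained by Chacón and Rodríguez-Casal (2010) and by Mason and Swanepoel (2011, 2013). The last paper includes a UiB central limit theorem and laws of the iterated logarithm in $\mathbb R^d$. For a single bandwidth sequence, see Yukich (1992), van der Vaart (1994) and Giné and Nickl (2009).

Given a sample $X_1,\dots,X_n$ from a distribution function $F$, the estimator of Nadaraya (1964) is
$$F_{nh}(x)=\frac1n\sum_{i=1}^n L\Big(\frac{x-X_i}{h}\Big),$$
where the kernel $L$ is any distribution function other than that of the unit mass at zero, denoted by $\Delta$. For $h=0$ it is taken to be the empirical distribution function $F_n$. Let $\|\cdot\|$ be the supremum norm. Building on Yamato (1973), Chacón and Rodríguez-Casal (2010) showed that, for continuous $F$, consistency at $h_n$ is equivalent to consistency uniformly over $0\le h\le h_n$. At the level of consistency, then, uniformity costs nothing, whatever the kernel.

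We ask whether the same is true of the size of the error. With $\mathcal F$ the class of continuous distribution functions, define the *price of uniformity* as
$$\Pi_n(L)=\sup_{F\in\mathcal F,\ H>0}\ \frac{\mathbb E\sup_{0\le h\le H}\|F_{nh}-F\|}{\mathbb E\|F_{nH}-F\|}.$$
As far as we know, this quantity has not been studied. When it is bounded, every rate for the expected error at one bandwidth is automatically a UiB rate. When it is not, smoothing less can increase the error by an unbounded factor.

In Section 2 we show that $\Pi_n(L)\le72n^{1/4}$ for every $L$, and we characterize the kernels with finite variance whose price is bounded. The main result, Theorem 3, gives the exact order of the price for every centred kernel with finite variance. The orders $1$, $\log\log n$, $n^{1/6}$ and $n^{1/4}$ all occur. The usual kernels have a bounded price on the line, but in higher dimensions even the Gaussian kernel pays a factor $\log n$. The closest earlier results belong to approximation theory and are discussed in Remarks 3 and 6. Section 3 contains the proofs.

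## 2. Main results

### 2.1. A universal inequality

Let $Z,Z_1,Z_2,\dots$ be independent with distribution function $L$, and put $S_k=Z_1+\dots+Z_k$. For a bounded Borel function $g$ write
$$T_hg(x)=\mathbb Eg(x-hZ),\qquad b(g,h)=\|T_hg-g\|,\qquad B(g,H)=\sup_{0\le h\le H}b(g,h).$$
Then $F_{nh}=T_hF_n$ and $\mathbb EF_{nh}=T_hF$, so $b(F,h)$ is the uniform bias. As observed by Chacón and Rodríguez-Casal (2010),
$$\|F_{nh}-T_hF\|\le\|F_n-F\|\quad\text{for all }h\ge0.\tag{1}$$
The first result needs no assumption on $F$ or $L$.

**Theorem 1.** *For every distribution function $F$ and every $H>0$ we have $B(F,H)\le2\sqrt{b(F,H)}$. Consequently, for all $n$ and $\varepsilon>0$,*
$$\mathbb P\Big(\sup_{0\le h\le H}\|F_{nh}-F\|>2\sqrt{\mathbb E\|F_{nH}-F\|}+\varepsilon\Big)\le2e^{-2n\varepsilon^2},$$
*and $\Pi_n(L)\le72\,n^{1/4}$.*

**Remark 1.** Theorem 3 of Chacón and Rodríguez-Casal (2010) is an exponential UiB bound valid from an unspecified sample size on. The bound above holds for all $n$, and involves $F$ and $L$ only through the risk at the largest bandwidth. By Corollary 1(a) below, the square root cannot be replaced by a higher power.

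**Remark 2.** The proof also shows that if $F$ has a jump of size $p$, then $b(F,h)\ge p^2\,\mathbb P(Z\ne0)/8$ for every $h>0$. This quantifies the inconsistency at discontinuous distributions found in Theorem 1 of the same paper.

### 2.2. A characterization theorem

The kernel $L$ is *spread out* if the law of some $S_k$ has a nonzero absolutely continuous component. Every kernel with a density is spread out.

**Theorem 2.** *Assume that $\mathbb EZ^2<\infty$. Then (i)–(iv) are equivalent.*

(i) *$\sup_n\Pi_n(L)<\infty$.*

(ii) *There is a constant $C$ such that $B(F,H)\le C\,b(F,H)$ for all distribution functions $F$ and all $H>0$.*

(iii) *For all $F\in\mathcal F$ and $h_n\to0$, if $\sqrt n\|F_{nh_n}-F_n\|\to0$ in probability, then $\sqrt n\sup_{0\le h\le h_n}\|F_{nh}-F_n\|\to0$ in probability.*

(iv) *$\mathbb EZ\neq0$ or $L$ is spread out.*

*If they fail, there exist $F$ with a bounded continuous density and bandwidths $0<h_n'\le h_n\to0$ such that $\sqrt n\|F_{nh_n}-F_n\|\to0$ in probability, while $\sqrt n\|F_{nh_n'}-F\|\to\infty$ in probability along a subsequence.*

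**Remark 3.** The quantity $B(F,H)$ is a generalized modulus of continuity, and such moduli are compared with one another in Shapiro (1968) and Boman (1980). Bounds on a modulus by the error at a single scale are the strong converse inequalities of Ditzian and Ivanov (1993). They are known for the Gaussian, the uniform and many other integrable kernels; see also Draganov (2010). For those kernels (ii) is not new. Theorem 2 identifies the exact class of kernels with finite variance for which it holds, and Theorem 3 measures its failure outside that class.

**Remark 4.** Under (iv), any data-driven bandwidth $\hat h$ satisfies
$$\mathbb E\|F_{n\hat h}-F\|\le C\,\mathbb E\|F_{nH}-F\|+\mathbb P(\hat h>H)$$
for all $F\in\mathcal F$, $H$ and $n$, with $C$ depending only on $L$.

**Remark 5.** The second moment in Theorem 2 cannot be replaced by a lower one. Section 3 gives a kernel with a smooth symmetric density and finite absolute moments of all orders below $2$ for which $\Pi_n(L)\to\infty$.

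### 2.3. The exact order

Let $J$ be uniform on $\{0,\dots,m-1\}$ and $U$ uniform on $[0,1]$, independent of each other and of the $Z_i$. Put $W_m=S_J$. With $d_{TV}(\xi,\eta)=\sup_A|\mathbb P(\xi\in A)-\mathbb P(\eta\in A)|$, define
$$v(m,\delta)=\sup_{|y|\le1}d_{TV}(W_m+\delta U,\ W_m+\delta U+y).$$
This measures how well the random walk, observed at resolution $\delta$, remembers its starting point. The relevant mixing time is
$$\tau_n(L)=\min\{m\ge1:\ v(m,mn^{-1/4})\le1/2\}.$$
Since $v(m,\delta)\le1/\delta$, we have $\tau_n(L)\le\lceil2n^{1/4}\rceil$. We write $\asymp$ for two-sided bounds whose constants depend only on $L$ and, in Section 2.4, on the dimension.

**Theorem 3.** *If $\mathbb EZ=0$ and $\mathbb EZ^2<\infty$, then $\Pi_n(L)\asymp\tau_n(L)$.*

Together with Theorem 2, this determines the order of the price for every kernel with finite variance. Let $\varphi$ be the characteristic function of $Z$, and call $L$ *arithmetic* if it is concentrated on $a\mathbb Z$ for some $a>0$.

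**Corollary 1.** *Assume that $\mathbb EZ=0$ and $\mathbb EZ^2<\infty$. As $n\to\infty$:*

(a) *$\Pi_n(L)\asymp n^{1/4}$ if $L$ is arithmetic, and $\Pi_n(L)=o(n^{1/4})$ otherwise;*

(b) *$\Pi_n(L)=O(\log n)$ if $\limsup_{t\to\infty}|\varphi(t)|<1$;*

(c) *$\Pi_n(L)\asymp n^{1/6}$ if $Z$ is uniform on $\{\pm1,\pm\sqrt2\}$;*

(d) *$\Pi_n(L)\asymp\log\log n$ if $L$ is the Cantor distribution on $[-1/2,1/2]$.*

### 2.4. A multivariate result

For data in $\mathbb R^d$ and $\mathbf h=(h_1,\dots,h_d)$, the product kernel estimator is $F_{n\mathbf h}=T_{\mathbf h}F_n$, where
$$T_{\mathbf h}g(x)=\mathbb Eg(x_1-h_1Z_1,\dots,x_d-h_dZ_d).$$
Define $\Pi_n^{\rm box}$ as $\Pi_n$ was defined, with $\mathbf H\in(0,\infty)^d$ and the inner supremum taken over $0\le h_i\le H_i$, $i\le d$. Define $\Pi_n^{\rm ray}$ by restricting that supremum to $\mathbf h=s\mathbf H$, $0\le s\le1$.

**Theorem 4.** *Let $d\ge2$, and let $L$ have a density, mean zero and finite moments of all orders. Then $\Pi_n^{\rm ray}\asymp1$ and $\Pi_n^{\rm box}\asymp\log n$ for $n\ge2$.*

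*Moreover, let all coordinates of $\mathbf h_n$ equal $(n\log n)^{-1/4}$, and let $\mathbf h_n'$ be obtained by halving the second one. There is an $F$ with a bounded density such that, in probability,*
$$\sqrt n\|F_{n\mathbf h_n}-F_n\|\to0\qquad\text{and}\qquad\sqrt n\|F_{n\mathbf h_n'}-F\|\to\infty.$$

**Remark 6.** Thus, for the Gaussian or the Epanechnikov kernel, reducing one bandwidth can destroy the central limit theorem. The reason is that a bounded Laplacian does not bound the individual second derivatives (de Leeuw and Mirkil, 1964). Our $F$ is built from the classical example of that phenomenon.

## 3. Proofs

Below, $c$ and $C$ are positive constants that depend only on $L$ (and $d$) and may change from line to line. We write $T=T_1$ and $\sigma^2=\mathbb EZ^2$, and let $\Phi$ be the standard normal distribution function. The moduli of smoothness are
$$\omega_1(g,H)=\sup_{|y|\le H}\|g(\cdot+y)-g\|,\qquad\omega_2(g,H)=\sup_{|y|\le H}\|g(\cdot+y)-2g+g(\cdot-y)\|.$$
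We omit the bandwidth argument of $b$, $B$, $\omega_1$ and $\omega_2$ when it equals $1$. By rescaling $F$, upper bounds need only be proved for $H=1$.

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\mathbb P(\|F_n-F\|>\varepsilon)\le2e^{-2n\varepsilon^2}$ (Massart, 1990) gives $\mathbb E\|F_n-F\|\le\sqrt{\pi/(2n)}$. Jensen's inequality gives $b(F,h)\le\mathbb E\|F_{nh}-F\|$.

**Lemma 1.** *If $F\in\mathcal F$ and $H>0$, then $\mathbb E\|F_{nH}-F\|\ge1/(46\sqrt n)$.*

**Proof.** We may assume that $b(F,H)\le1/8$. Put $Y_i=L((x-X_i)/H)$. If $L(0)\ge1/2$, choose $x$ with $F(x)=1/4$. Then $\mathbb EY_1\le3/8$ and $\mathbb P(Y_1\ge1/2)\ge1/4$. Otherwise choose $x$ with $F(x)=3/4$, so that $\mathbb EY_1\ge5/8$ and $\mathbb P(Y_1\le1/2)\ge1/4$. In both cases $\xi_i=Y_i-\mathbb EY_i$ satisfies $\mathbb E|\xi_i|\ge1/16$. Symmetrization and Khintchine's inequality give
$$\mathbb E\Big|\sum\xi_i\Big|\ge8^{-1/2}\,\mathbb E\Big(\sum\xi_i^2\Big)^{1/2}\ge\sqrt{n/8}\;\mathbb E|\xi_1|\ge\sqrt n/46.\qquad\square$$

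From (1) and Lemma 1 we obtain, with absolute constants,
$$\Pi_n(L)\asymp\sup_{F\in\mathcal F,\ H>0}\frac{B(F,H)+n^{-1/2}}{b(F,H)+n^{-1/2}}.\tag{2}$$

**Proof of Theorem 1.** Consider the seminorm
$$[g]=\sup_x\big(\mathbb E|g(x-Z)-g(x)|^2\big)^{1/2}$$
and the semigroup $P_t=e^{t(T-I)}$. Thus $P_tg(x)=\mathbb Eg(x-S_N)$, with $N$ an independent Poisson variable of mean $t$. We first show that
$$[P_tg]\le\|g\|/\sqrt t.\tag{3}$$
This is a reverse Poincaré inequality of Bakry–Émery type; see Section 4.1 of Klartag et al. (2016) for graphs. For bounded $\psi$, conditioning on $N$ gives
$$\operatorname{Cov}\Big(g(x-S_N),\sum_{i\le N}\psi(Z_i)\Big)=t\,\mathbb E\big[\psi(Z)\{P_tg(x-Z)-P_tg(x)\}\big],$$
and the sum on the left has variance $t\,\mathbb E\psi(Z)^2$. Taking $\psi(z)=P_tg(x-z)-P_tg(x)$ and applying the Cauchy–Schwarz inequality yields (3).

Now $F=P_tF-\int_0^tP_s(TF-F)\,ds$ and $[P_tF]=[P_t(F-1/2)]$. Hence
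$$[F]\le\inf_{t>0}\Big\{\frac1{2\sqrt t}+2\sqrt t\,b(F)\Big\}=2\sqrt{b(F)}.\tag{4}$$
Since $F$ is monotone, $|F(x-hZ)-F(x)|\le|F(x-Z)-F(x)|$ for $0\le h\le1$. Therefore $B(F)\le[F]\le2\sqrt{b(F)}$. The tail bound follows from (1) and the DKW inequality. Finally, Lemma 1 gives
$$\Pi_n(L)\le2\sqrt{46}\,n^{1/4}+46\sqrt{\pi/2}\le72n^{1/4}.\qquad\square$$

If $F$ jumps by $p$ at $x_0$, taking $x=x_0$ and $x\uparrow x_0$ shows that $[F]^2\ge p^2\max\{\mathbb P(Z>0),\mathbb P(Z<0)\}$. With (4), this proves Remark 2. In the same way, $[F]^2\ge\omega_1(F,r)^2\,\mathbb P(|Z|\ge r)/2$ for every $r>0$. Fixing $r$ so that this probability is positive, we get
$$\omega_1(F)\le C\sqrt{b(F)}.\tag{5}$$

Next we introduce the commuting contractions
$$Kg(x)=\mathbb Eg(x-\delta U),\qquad Mg(x)=\mathbb Eg(x-W_m)=\frac1m\sum_{i<m}T^ig(x).$$

**Lemma 2.** *Let $\mathbb EZ=0$ and $\sigma^2<\infty$. There is an integer $j$, depending only on $L$, with the following property. Let $f$ be a bounded Borel function, let $Y$ be a centred random variable with $|Y|\le1$, and put $g(x)=\mathbb Ef(x-Y)-f(x)$. If $\delta\ge0$ and $v(m,\delta)\le1/2$, then*
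$$\|K^jg\|\le Cm\,b(f)+\tfrac12\|g\|.$$

**Proof.** Put $\tilde g=K^jg$, with $j$ to be chosen. For a centred square integrable $V$, the function $k_V(u)=\mathbb E(u-V)^+-u^+$ is nonnegative and has integral $\mathbb EV^2/2$. Its second distributional derivative is the law of $V$ minus the unit mass at zero. Computing $(k_Z*k_Y)''$ in two ways gives
$$k_Z*g=k_Y*(Tf-f).$$
So the probability density $\kappa=2k_Z/\sigma^2$ satisfies $\|\kappa*\tilde g\|\le b(f)/\sigma^2$. Choose an integer $r$ with $\int_{|u|>r}\kappa\le1/4$. Then $\|\tilde g-\kappa*\tilde g\|\le r\,\omega_1(\tilde g)+\|\tilde g\|/2$, whence
$$\|\tilde g\|\le2r\,\omega_1(\tilde g)+2b(f)/\sigma^2.\tag{6}$$

To bound $\omega_1(\tilde g)$ we use the decomposition behind the Mineka coupling (Lindvall, 1992). Let $\mu$ be the law of $W_m+\delta U$, fix $0<|y|\le1$, and let $\beta$ be uniform on $\{0,y\}$. The minimum $\nu$ of $\mu$ and its translate by $-y$ has mass at least $1/2$, and $\nu*\beta\le\mu$. Thus $\mu^{*j}$ is a mixture of laws having $\beta^{*i}$ as a convolution factor, where $i$ is binomial$(j,1/2)$.

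The total variation distance between $\beta^{*i}$ and its translate by $y$ is $2^{-i}\binom{i}{\lfloor i/2\rfloor}\le(i+1)^{-1/2}$, and $\mathbb E(i+1)^{-1}\le2/j$. It follows that
$$\omega_1(M^j\tilde g)=\omega_1\big((MK)^jg\big)\le3\|g\|/\sqrt j.$$
Also $b(\tilde g)\le2b(f)$, so $\|M^j\tilde g-\tilde g\|\le2jm\,b(f)$. Hence
$$\omega_1(\tilde g)\le4jm\,b(f)+3\|g\|/\sqrt j.$$
Insert this in (6) and take $j=144r^2$. $\square$

**Lemma 3.** *Let $\mathbb EZ=0$ and $\sigma^2<\infty$. For bounded Borel $f$ we have $B(f,H)\asymp\omega_2(f,H)$. If $L$ is spread out, then also $b(f,H)\asymp\omega_2(f,H)$.*

**Proof.** Take $H=1$. The convolution $f_1$ of $f$ with $(1-|u|)^+$ satisfies $\|f-f_1\|\le\omega_2(f)/2$, and $f_1'$ is Lipschitz with constant $\omega_2(f)$. Taylor's formula gives $B(f)\le(1+\sigma^2/2)\,\omega_2(f)$.

Let $L$ be spread out. The law of some $S_k$ dominates a positive multiple of a uniform law, because the convolution of a bounded density with itself is continuous. So the law of $S_i$ is a mixture of laws with a binomial number of such uniform factors, and this number tends to infinity in probability with $i$. A sum of $l$ of these uniform variables has a unimodal density bounded by $Cl^{-1/2}$. It is therefore within $Cl^{-1/2}$, in total variation, of its translates by $|y|\le1$. Hence $v(m,0)\le1/2$ for some $m$. Lemma 2, with $\delta=0$ and $Y$ uniform on $\{\pm y\}$, now gives $\omega_2(f)\le Cb(f)$.

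For general $L$, the law of $UZ$ is centred and spread out, and it has finite variance. Applying the last inequality to it gives $\omega_2(f)\le C\|\int_0^1(T_hf-f)\,dh\|\le CB(f)$. $\square$

**Lemma 4.** *If $\delta>0$ and $v(m,\delta)>1/2$, there are a smooth $g:\mathbb R\to[0,1]$ and a point $|y|\le1$ such that*
$$\|g'\|\le1/\delta,\qquad b(g)\le1/m,\qquad|g(y)-g(0)|>1/2.$$

**Proof.** By the definition of $v$, the last inequality holds for $g=MK1_A$ with a suitable Borel set $A$. This function is $(1/\delta)$-Lipschitz, and $Tg-g=m^{-1}(T^m-I)K1_A$ has norm at most $1/m$. Convolution with a sufficiently concentrated smooth density preserves the three properties. $\square$

We turn such functions into distribution functions as follows. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$, vanishes outside $[-4,4]$ and has $\|\chi'\|\le1$. Put $c_1=\Phi'(4)/3$. For $0<H\le1$, let $u(x)=\chi(x)g(x/H)$. If $0\le g\le1$ and $\|g'\|\le1/\delta$ with $\delta\le2$, then for $0\le h\le1$,
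$$c_1\delta H\|u'\|\le\Phi'(4),\qquad\big|(T_{hH}u-u)(x)-\chi(x)(T_hg-g)(x/H)\big|\le H\,\mathbb E|Z|.\tag{7}$$
In particular, $\Phi+c_1\delta Hu\in\mathcal F$.

If $g$ comes from Lemma 4, one of its second differences of step $y$, centred at $0$ or at $y$, exceeds $1/4$ in absolute value. Otherwise we would have $|g(2y)-g(-y)|>1$. Thus $\omega_2(u,H)>1/4$. For centred $L$ with finite variance, (7) and Lemma 3 then give
$$b(u,H)\le1/m+\sigma H,\qquad B(u,H)\ge c.\tag{8}$$

**Proof of Theorem 2.** We begin with (iv) ⇒ (ii). For $\mathbb EZ=0$ this is Lemma 3, so let $\mathbb EZ\ne0$. The function $\psi=\Delta-L$ is integrable, with $\int\psi=\mathbb EZ$ and $F-TF=\psi*dF$. For $r\ge1$ put $\Lambda(x)=(1-|x|/r)^+$ and $w=\Lambda*dF\ge0$. Then $\omega_1(F,r)\le2\|w\|$, and $w$ is Lipschitz with constant $\omega_1(F,r)/r\le2\|w\|/r$. Since $\psi*w=\Lambda*(F-TF)$,
$$|\mathbb EZ|\,\|w\|\le r\,b(F)+\|w\|\int|\psi(z)|\min(1,2|z|/r)\,dz.$$
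Fix $r$ so large that the integral is at most $|\mathbb EZ|/2$. We obtain
$$B(F)\le(1+\mathbb E|Z|)\,\omega_1(F)\le C\|w\|\le Cb(F).$$

The implication (ii) ⇒ (i) follows from (2). For (ii) ⇒ (iii) we use a standard argument (Yukich, 1992; van der Vaart, 1994). Let $\alpha_n=\sqrt n(F_n-F)$. For every $r>0$,
$$\sup_{h\le h_n}\|T_h\alpha_n-\alpha_n\|\le\omega_1(\alpha_n,rh_n)+2\|\alpha_n\|\,\mathbb P(|Z|>r).$$
If $F\in\mathcal F$ and $h_n\to0$, the left side tends to zero in probability, by the asymptotic equicontinuity of $\alpha_n$. Therefore
$$\sqrt n\sup_{h\le h_n}\big|\,\|F_{nh}-F_n\|-b(F,h)\big|\to0\quad\text{in probability},\tag{9}$$
and (ii) implies (iii).

Finally, suppose that (iv) fails. Then $\mathbb EZ=0$ and every $W_m$ is singular. Choose a compact null set $A_0$ with $\mathbb P(W_m\in A_0)>3/4$, and then $0<\delta_m\le1$ such that $A=A_0+[0,\delta_m]$ has Lebesgue measure less than $1/4$. We have
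$$\mathbb P(W_m+\delta_mU\in A)>3/4,\qquad\int_0^1\mathbb P(W_m+\delta_mU+y\in A)\,dy<1/4.$$
So $v(m,\delta_m)>1/2$, and Lemma 4 provides a function $g_m$. Put
$$u_m(x)=\chi(x)g_m(x/H_m),\qquad a_m=c_12^{-m}\delta_mH_m,\qquad G_m=\Phi+\sum_{i<m}a_iu_i.$$
As $a_m$ is proportional to $H_m$, we can choose $0<H_m\le1/m$ inductively so that
$$\sigma^2\|G_m''\|H_m^2\le a_m/m\qquad\text{and, for }m\ge2,\qquad a_m\le a_{m-1}/(2m).$$

By (7), $F=\Phi+\sum_ma_mu_m$ is a distribution function with a bounded continuous density. We have $B(G_m,H_m)\le a_m/m$ and $\sum_{i>m}a_i\le a_m/m$, so (8) yields
$$b(F,H_m)\le Ca_m/m,\qquad B(F,H_m)\ge(c-2/m)\,a_m.$$
Let $n_m=\lceil m/a_m^2\rceil$ and $h_{n_m}=H_m$. For the other values of $n$, choose $0<h_n\le1/n$ with $b(F,h_n)\le1/n$. Then $\sqrt n\,b(F,h_n)\to0$, whereas $\sqrt n\,B(F,h_n)\to\infty$ along $(n_m)$. By (2) and (9), both (i) and (iii) fail. The last assertion follows from (1), on choosing $0<h_n'\le h_n$ with $b(F,h_n')\ge B(F,h_n)/2$. $\square$

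**Proof of Theorem 3.** For the upper bound, let $m=\tau_n(L)$ and $\delta=mn^{-1/4}$. Given $F$, put
$$G(x)=\int_{-1/2}^{1/2}F(x-s)\,ds,\qquad g=G-F.$$
The function $G$ is Lipschitz with constant $Q=\omega_1(F)$, and $F$ is nondecreasing. Hence $g(x+s)\le g(x)+sQ$ for $s\ge0$. With $j$ as in Lemma 2, this gives
$$K^jg(x+j\delta)-j\delta Q\le g(x)\le K^jg(x)+j\delta Q,$$
so that $\|g\|\le\|K^jg\|+j\delta Q$. Lemma 2, with $Y$ uniform on $[-1/2,1/2]$, and (5) now show that
$$\|g\|\le C\big\{m\,b(F)+\delta\sqrt{b(F)}\big\}\le Cm\big\{b(F)+n^{-1/2}\big\}.$$
Lemma 3, applied first to $L$ and then to the uniform kernel, gives $B(F)\le C\omega_2(F)\le C\|g\|$. By (2), $\Pi_n(L)\le C\tau_n(L)$.

For the lower bound we may assume that $\tau_n(L)\ge2$, since $\Pi_n(L)\ge1$. Let $m=\tau_n(L)-1$, $H=n^{-1/4}$ and $\delta=mH<2$. Then $v(m,\delta)>1/2$. Take $g$ from Lemma 4 and put
$$F=\Phi+c_1\delta Hu=\Phi+c_1mH^2u.$$
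Since $B(\Phi,H)\le CH^2$, (8) gives
$$b(F,H)\le Cn^{-1/2},\qquad B(F,H)\ge(cm-C)\,n^{-1/2}.$$
By (2), $\Pi_n(L)\ge cm-C$. Together with $\Pi_n(L)\ge1$, this completes the proof. $\square$

**Proof of Corollary 1.** (a) Let $L$ be concentrated on $a\mathbb Z$, and put $y=\min(1,a/2)$. For $\delta<y$, the variables $W_m+\delta U$ and $W_m+\delta U+y$ have disjoint supports. Thus $\tau_n\ge yn^{1/4}$.

Conversely, suppose that $\tau_n\ge\varepsilon n^{1/4}$ along a subsequence. The functions given by Lemma 4 for $m=\tau_n-1$ and $\delta=mn^{-1/4}$ are then uniformly Lipschitz. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a nonconstant bounded Lipschitz function $g$ with $Tg=g$. By the Choquet–Deny theorem (Feller, 1971, Section XI.9), such a function exists only if $L$ is arithmetic.

The other upper bounds use a common criterion. Fix $t_0\in(0,1]$ such that $|\varphi(t)|\le e^{-\sigma^2t^2/4}$ for $|t|\le t_0$, and put
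$$I(m,\delta)=\sqrt m\int_{t_0}^\infty\frac{|\varphi(t)|^{m/2}}{1+\delta^2t^2}\,dt.$$
Let $0<\delta\le2$, $|y|\le1$ and $m/4\le i<m$. By Plancherel's identity, the squared $L_2$ distance between the densities of $S_i+\delta U$ and $S_i+\delta U+y$ is at most $Cm^{-1/2}\{m^{-1}+I(m,\delta)\}$. Use the Cauchy–Schwarz inequality on $[-r\sqrt m,r\sqrt m]$ and Chebyshev's inequality outside, and then average over $i$. For all $r>0$ this gives
$$v(m,\delta)\le\frac14+\frac1m+\frac C{r^2}+C\sqrt{r\{m^{-1}+I(m,\delta)\}}.$$
Hence $\tau_n\le m$ whenever $m$ is large enough, $\delta=mn^{-1/4}\le2$, and $I(m,\delta)$ is below a small constant depending on $L$. In the rest of this proof, $\delta=mn^{-1/4}$.

(b) Here $\rho=\sup_{t\ge t_0}|\varphi(t)|<1$, so $I(m,\delta)\le C\sqrt m\,\rho^{m/2}/\delta$. This tends to zero if $m=\lceil D\log n\rceil$ with $D$ large.

(c) Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. We have $\varphi(t)=(\cos t+\cos\sqrt2t)/2$. For $t=\pi(k+s)$, with $k\in\mathbb Z$ and $|s|\le1/2$, it follows that $|\varphi(t)|\le\exp\{-c(s^2+\langle\sqrt2k\rangle^2)\}$. The points $\sqrt2k$, $0\le k\le l$, are $1/(4l)$-separated modulo $1$, so
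$$\sum_{k=1}^le^{-cm\langle\sqrt2k\rangle^2}\le Cl/\sqrt m.$$
Integration over $s$ and summation by parts give $I(m,\delta)\le C\sqrt m\,e^{-cm}+C/(\delta\sqrt m)$. This is small if $m=\lceil Dn^{1/6}\rceil$ with $D$ large.

In the other direction, Dirichlet's approximation theorem provides $1\le k\le10\sqrt m$ with $\langle\sqrt2k\rangle\le1/(10\sqrt m)$. For $t=2\pi k$ we have $\varphi(t)\ge1-0.1/m$, and hence $\mathbb E\cos(tW_m)\ge0.9$. If $m\le cn^{1/6}$ with $c$ small, then $t\delta\le0.1$, so $\mathbb E\cos\{t(W_m+\delta U)\}\ge0.8$. Translation by $\pi/t$ changes the sign of this expectation. Thus $v(m,\delta)\ge0.8$ for all such $m$.

(d) Now $\varphi(t)=\prod_{j\ge1}\cos(t/3^j)$. For $t\ge1$ we have $|\varphi(t)|\le\cos(1/3)$, so again $\rho<1$. The function $\varphi_N(t)=\prod_{j\le N}|\cos(t/3^j)|$ dominates $|\varphi|$ and has period $3^N\pi$. For all $x$ and $q>0$,
$$\sum_{i=0}^2|\cos(x+i\pi/3)|^q\le1+2(\sqrt3/2)^q.$$
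Induction on $N$ therefore gives
$$\int_0^{3^N\pi}\varphi_N(t)^q\,dt\le\pi\{1+2(\sqrt3/2)^q\}^N.$$
Take $N=\lceil\log_3n^{1/4}\rceil$, $m=\lceil D\log N\rceil$ and $q=m/4$. For large $D$ the right side is bounded. As $\delta\ge3^{-N}$, summing over periods yields $I(m,\delta)\le C\sqrt m\,\rho^{m/4}\to0$. Hence $\tau_n=O(\log\log n)$.

For the lower bound take $N=\lfloor\log_3n^{1/8}\rfloor$ and
$$w(x)=\frac1N\sum_{j=1}^N\cos(2\pi3^jx).$$
Put $\gamma=\varphi(2\pi)$, so that $0<|\gamma|<1$. The product formula gives $\varphi(2\pi3^j)=\gamma$ and, for $l=j-i\ge1$,
$$\varphi\big(2\pi(3^j\pm3^i)\big)=\varphi\big(2\pi(1\pm3^{-l})\big)\prod_{s=1}^l\cos(2\pi/3^s)=\gamma^2+O(3^{-l}).$$
Thus $\mathbb Ew(S_k)=\gamma^k$ and $\operatorname{Var}w(S_k)\le Cm/N$ for $k<m$. Moreover, $\delta\|w'\|\le2\pi mn^{-1/8}$.

Let $A=\{|w|\ge N^{-1/4}/2\}$. By Chebyshev's inequality, $\mathbb P(W_m+\delta U\in A)\to1$ uniformly over those $m$ with $|\gamma|^m\ge N^{-1/4}$. On the other hand, $w$ has period $1$ and $\int_0^1w^2=1/(2N)$, so
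$$\int_0^1\mathbb P(W_m+\delta U+y\in A)\,dy\le2N^{-1/2}.$$
For large $n$ we conclude that $v(m,\delta)>1/2$ for all these $m$. Hence $\tau_n\ge c\log N$. $\square$

**Proof of Remark 5.** Let $Z$ be the sum of a standard normal variable and an independent variable taking the values $\pm2^{k^2}$, $k\ge1$, each with probability $p_k/2$, where $p_k$ is proportional to $k!\,4^{-k^2}$. All absolute moments of order less than $2$ are finite. For $t_k=2\pi2^{-k^2}$ and large $k$,
$$1-\varphi(t_k)\le Ct_k^2(k-1)!\le Cp_k/k,\qquad1-\varphi(t_k/2)\ge2p_k.$$
Apply (7) with $g(x)=(1+\cos t_kx)/2$ and $\delta=1$, and let $F=\Phi+c_1Hu$. Since $\mathbb EZ=0$, we have $B(\Phi,H)=o(H)$ as $H\to0$. So $b(F,H/2)\ge ck\,b(F,H)$ for small $H$, and the left side is positive. Letting $n\to\infty$ in (2), with $F$ and $H$ fixed, gives $\liminf_n\Pi_n(L)\ge ck$ for all large $k$. $\square$

**Proof of Theorem 4.** Relation (1) holds in $\mathbb R^d$, and $\mathbb E\|F_n-F\|\le C/\sqrt n$ (Kiefer, 1961). Lemma 1 applies to the first marginal. Thus the analogues of (2) hold for both prices, and (9) holds with the same proof.

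For the upper bounds, rescale the coordinates so that $\mathbf H=\mathbf 1=(1,\dots,1)$. We use a dyadic decomposition in the manner of Shapiro (1968). Put $\lambda_{\mathbf h}(t)=1-\prod_i\varphi(h_it_i)$ and $\lambda=\lambda_{\mathbf 1}$. Let $\|\psi\|_*$ be the total variation norm of the measure with Fourier transform $\psi$. This norm is invariant under dilations, and it is at most $C\|\psi\|_{C^{d+1}}$ if $\psi$ is supported in $\{|t|\le2\}$. Moreover,
$$\lambda_{\mathbf h}=\psi_1\lambda+\psi_2\quad\text{implies}\quad b(F,\mathbf h)\le\|\psi_1\|_*\,b(F,\mathbf 1)+\|\psi_2\|_*.\tag{10}$$

Fix a smooth $\theta:\mathbb R^d\to[0,1]$ equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. With $\theta_j(t)=\theta(2^jt)-\theta(2^{j+1}t)$ we have
$$1=(1-\theta)+\sum_{0\le j<N}\theta_j+\theta(2^N\cdot).$$
The function $\lambda+\theta(2\,\cdot)$ has positive real part and is $1$ plus the transform of an integrable function. By Wiener's lemma, its reciprocal is the transform of a finite measure. Since it equals $\lambda$ on the support of $1-\theta$, we get $\|(1-\theta)/\lambda\|_*<\infty$. Also $\|\lambda_{\mathbf h}\|_*\le2$.

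By Taylor's formula, uniformly in $\mathbf h\in[0,1]^d$,
$$4^j\lambda_{\mathbf h}(2^{-j}t)=\frac{\sigma^2}2\sum_ih_i^2t_i^2+O(2^{-j})\quad\text{in }C^{d+1}(\{|t|\le2\}).\tag{11}$$
As $\lambda$ vanishes only at the origin, $|4^j\lambda(2^{-j}t)|\ge c$ for $1/2\le|t|\le2$ and all $j\ge0$. Hence
$$\|\theta_j\lambda_{\mathbf h}/\lambda\|_*\le C,\qquad\|\theta(2^N\cdot)\lambda_{\mathbf h}\|_*\le C4^{-N}.$$
By (10), $b(F,\mathbf h)\le C\{N\,b(F,\mathbf 1)+4^{-N}\}$ for $N\ge1$. Taking $N=\lceil\log_2n\rceil$ gives $\Pi_n^{\rm box}\le C\log n$.

For $\mathbf h=s\mathbf 1$, apply the same decomposition to $\lambda_{\mathbf h}-s^2\lambda$. The quadratic term in (11) cancels, so $\|\theta_j(\lambda_{\mathbf h}-s^2\lambda)/\lambda\|_*\le C2^{-j}$. Letting $N\to\infty$ gives $b(F,s\mathbf 1)\le Cb(F,\mathbf 1)$, and so $\Pi_n^{\rm ray}\le C$.

For the lower bound, first let $d=2$. Put $q(x)=x_1^2-x_2^2$ and $w(x)=q(x)\log(1/|x|)$, with $w(0)=0$. The function $w$ is continuously differentiable. Off the origin, its Laplacian and its mixed derivative $\partial_1\partial_2w$ are bounded, and its third derivatives are $O(1/|x|)$. For small $a>0$, therefore,
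$$F(x)=\Phi(x_1)\Phi(x_2)+a\,\theta(x)w(x)$$
is a distribution function with a bounded density.

The function $\tilde w=(1-\theta)w$ is smooth, vanishes near the origin, and has a bounded Laplacian and bounded third derivatives. For $H\le1$, Taylor's formula gives
$$\|T_{(H,H)}\tilde w-\tilde w\|\le CH^2,\qquad|(T_{(H,H/2)}\tilde w-\tilde w)(0)|\le CH^3.$$
Since $\theta w$ is bounded, the first bound with $H=1$ shows that $T_{(1,1)}w-w$ is bounded. From $w(Hx)=H^2\{w(x)+q(x)\log(1/H)\}$ we obtain, for $\mathbf s=(s_1,s_2)$,
$$(T_{H\mathbf s}w-w)(Hx)=H^2\big\{(T_{\mathbf s}w-w)(x)+\sigma^2(s_1^2-s_2^2)\log(1/H)\big\}.$$
Use this with $\mathbf s=(1,1)$ for all $x$, and with $\mathbf s=(1,1/2)$ at $x=0$. Since $\theta w=w-\tilde w$, we find
$$b(F,(H,H))\le CH^2,\qquad b(F,(H,H/2))\ge\tfrac34a\sigma^2H^2\log(1/H)-CH^2.\tag{12}$$

For $d>2$, multiply $F$ by $\Phi(x_3)\cdots\Phi(x_d)$ and use the bandwidth $H$ in the new coordinates. This preserves (12). Taking $H=n^{-1/4}$ gives $\Pi_n^{\rm box}\ge c\log n$. Taking $H=(n\log n)^{-1/4}$ and using (1) and (9) gives the last assertion. $\square$
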